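\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for the Adaptive Sample Size Spectral Projected Subgradient Method AN-SPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit AN-SPS, a method of Krklec Jerinki\'c and Ostoji\'c for minimizing a nonsmooth convex expectation over a closed convex set. Their main theorem states that the iterates converge to a solution almost surely (a.s.) if the Sample Average Approximation (SAA) errors satisfy a summability condition. We derive this theorem from one telescoped inequality. The proof needs no law of large numbers, no analysis of the sample size and no auxiliary convergence lemma, and two of the original hypotheses are not used. In a separate argument, we show that the sample size grows at least linearly. As a consequence, the summability condition can be omitted for cumulative or freshly drawn i.i.d.\ samples.
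\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} Let $\Omega\subseteq\mathbb{R}^n$ be closed and convex, and let $\xi$ be a random vector in $\mathbb{R}^d$. We study
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E(\tilde f(x,\xi)),
\end{equation}
where $\tilde f:\mathbb{R}^n\times\mathbb{R}^d\to\mathbb{R}$ is convex in $x$, and $f$ is finite and continuous on $\Omega$. Neither smoothness of $\tilde f$ nor boundedness of $\Omega$ is required. As in \cite{ansps}, where the error condition refers to a solution, the problem is taken to be solvable.

{\bf Variable sample size schemes.} Methods of this type replace $f$ at iteration $k$ by an SAA function
$$f_k(x)=\frac{1}{N_k}\sum_{i\in\mathcal{N}_k}\tilde f(x,\xi_i),\qquad N_k=|\mathcal{N}_k|.$$
A spectral projected gradient method for smooth problems is analyzed in \cite{spg}, with no explicit condition on the sample growth. The nonsmooth case is treated by the SPS method \cite{sps}, under the hypothesis $N_k\to\infty$. AN-SPS \cite{ansps} adds a scaling of the subgradient and an adaptive rule for $N_k$.

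The convergence of AN-SPS \cite[Theorem 3.3]{ansps} is proved in four stages, along the lines of \cite{sps}. A complete analysis of the method with a frozen sample gives $N_k\to\infty$. The iterates are then shown to be bounded. Next, the Uniform Law of Large Numbers (ULLN) and an argument by contradiction show that the objective values approach the optimal value along a subsequence. A Cauchy sequence argument finishes the proof. We are not aware of any other proof of this theorem.

{\bf Quasi-Fej\'er arguments.} Summing a recursion for the squared distance to a solution is a classical technique \cite{ermoliev,correa}, and we claim no novelty for it. The closest deterministic work is that of Alber, Iusem and Solodov \cite{ais}, who use the same scaling of the subgradient; see also \cite[Theorem 2.1]{bbr}. Those results concern $\epsilon$-subgradients of $f$, which must satisfy an inequality at every point. They do not apply directly here, since the SAA error is controlled only at the current iterate and at solutions.

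The simplification comes from one term. The boundedness proofs in \cite{ansps,sps} discard the optimality gap from the distance recursion, and the gap is estimated later by other means. If it is kept, the same sum also yields an optimal cluster point and convergence to that point. The sample size analysis, the ULLN and the contradiction argument then become unnecessary.

{\bf Contributions.}
\begin{itemize}
\item[i)] We give a short, self-contained proof of \cite[Theorem 3.3]{ansps} under weaker hypotheses (Theorem \ref{main}). It relies on no other result of this paper.
\item[ii)] We replace the analysis of the sample size by explicit bounds (Proposition \ref{size}), and recover the finite sum theorem (Corollary \ref{finite}).
\item[iii)] Whether the summability hypothesis can be avoided is left open in \cite{ansps}. We remove it for the usual sampling schemes (Theorem \ref{nosum}).
\end{itemize}

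{\bf Paper organization.} Section \ref{sec2} recalls the algorithm. Section \ref{sec3} contains the results, including the whole proof of the main theorem, and Section \ref{sec4} concludes. The Appendix (Section \ref{sec5}) holds the proof of iii) and an example.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the orthogonal projection onto $\Omega$. The solution set of \eqref{prob} is $X^*\neq\emptyset$, and $f^*$ is the optimal value.

\section{The Method}\label{sec2}

The sample size is governed by a function $h$. For unbounded samples, $h(N)=1/N$. For a finite sum with $N_{max}$ terms, $h(N)=(N_{max}-N)/N_{max}$. We state the algorithm without the formula for the line search test, because the analysis holds whatever the outcome of that test.

\medskip
\noindent{\bf Algorithm 1: AN-SPS} \cite{ansps}
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Fix $x_0\in\Omega$, a sample $\mathcal{N}_0$, $C_2>0$ and $0<\underline{\zeta}\le\zeta_0\le\overline{\zeta}<\infty$. Start with $k=0$.
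\item[\textbf{S1}] \textit{Search direction.} Take any $g_k\in\partial f_k(x_k)$, and let $q_k=\max\{1,\|g_k\|\}$ and $p_k=-\zeta_kg_k/q_k$.
\item[\textbf{S2}] \textit{Step size.} Let $\alpha_0=1$. For $k\ge1$, apply a nonmonotone Armijo test to finitely many points of $(1/k,\min\{1,C_2/k\}]$. Let $\alpha_k$ be the largest accepted point, or $1/k$ if there is none.
\item[\textbf{S3}] \textit{Main update.} Let $x_{k+1}=P_\Omega(x_k+\alpha_kp_k)$ and $\theta_k=\|x_{k+1}-x_k\|$.
\item[\textbf{S4}] \textit{Spectral coefficient.} Take any $\zeta_{k+1}\in[\underline{\zeta},\overline{\zeta}]$.
\item[\textbf{S5}] \textit{Sample.} If $\theta_k<h(N_k)$, select a sample $\mathcal{N}_{k+1}$ with $N_{k+1}>N_k$. Otherwise keep $\mathcal{N}_{k+1}=\mathcal{N}_k$. Increase $k$ by one and return to S1.
\end{itemize}

Put $t_k=\alpha_k\zeta_k/q_k$ and $C=\max\{1,C_2\}\max\{1,\overline{\zeta}\}$. Steps S1--S4 give, for every $k\ge1$,
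\begin{equation}\label{step}
x_{k+1}=P_\Omega(x_k-t_kg_k),\qquad
\frac{\underline{\zeta}}{kq_k}\le t_k\le\frac{C}{k},\qquad
t_k\|g_k\|\le\frac{C}{k}.
\end{equation}
The main theorem uses nothing else about the step size or the spectral coefficient, and it does not use Step S5.

\section{Convergence analysis}\label{sec3}

We keep the order of \cite{ansps} and begin with the sample size, although the main theorem does not depend on it. The next statement sharpens \cite[Theorem 3.1]{ansps}. It rests on the bound $\theta_k\le C/k$, which appears in the complexity analysis of \cite{ansps}.

\begin{proposition}\label{size}
For unbounded samples, $N_{k+1}\ge k/C$ for all $k\ge0$. For finite sums, $N_k=N_{max}$ for all $k\ge(C+1)N_{max}$. In both cases $h(N_k)\to0$.
\end{proposition}

\begin{proof}
Since $x_k\in\Omega$ and $P_\Omega$ is nonexpansive, \eqref{step} gives $\theta_k\le C/k$ for $k\ge1$. The first claim is trivial for $k=0$, and we proceed by induction. If $N_k\ge k/C$, then also $N_{k+1}\ge k/C$. Otherwise $\theta_k<1/N_k$, and Step S5 gives $N_{k+1}\ge N_k+1\ge(k-1)/C+1\ge k/C$. For finite sums, $h(N)\ge1/N_{max}$ whenever $N<N_{max}$. Hence every iteration $k>CN_{max}$ enlarges the sample until it is full, which takes at most $N_{max}-1$ such iterations.
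\end{proof}

The main theorem of \cite{ansps} is stated under the following three assumptions.

\begin{assumption}\label{A1}
Every $\tilde f(\cdot,\xi)$ is convex and continuous, and every SAA function attains its minimum over $\Omega$.
\end{assumption}

\begin{assumption}\label{A2}
Each $x\in\Omega$ has an open neighborhood in $\mathbb{R}^n$ on which all the functions $\tilde f(\cdot,\xi)$ are Lipschitz continuous with a common constant $L_x$.
\end{assumption}

\begin{assumption}\label{A3}
On each compact subset of $\mathbb{R}^n$, $|\tilde f(\cdot,\xi)|$ is bounded by an integrable function of $\xi$.
\end{assumption}

It also involves the SAA errors
$$\bar e_k(y)=|f_k(x_k)-f(x_k)|+|f_k(y)-f(y)|,\qquad y\in X^*.$$
Condition (3.9) of \cite{ansps} bounds $\sum_k\bar e_k(y)/k$ by a constant, where $y$ is an arbitrary solution. The proof there applies it at a cluster point of the iterates, which may be any element of $X^*$. We need only the weaker requirement
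\begin{equation}\label{sum}
\text{for each } y\in X^*,\qquad \sum_{k=1}^\infty\frac{\bar e_k(y)}{k}<\infty\quad\text{a.s.},
\end{equation}
in which the exceptional event may depend on $y$. Assumption A\ref{A3} and the existence of SAA minimizers are not needed either. Thus the following theorem contains \cite[Theorem 3.3]{ansps}.

\begin{theorem}\label{main}
Let Assumption A\ref{A2} and condition \eqref{sum} hold. Then the iterates of AN-SPS converge a.s.\ to a solution of \eqref{prob}.
\end{theorem}

\begin{proof}
Let $D$ be a countable dense subset of $X^*$. Almost surely, the series in \eqref{sum} converges for all $y\in D$. Fix such a sample path. For $y\in\Omega$ and $k\ge1$, nonexpansivity of $P_\Omega$, the subgradient inequality and \eqref{step} give
\begin{equation}\label{basic}
\|x_{k+1}-y\|^2\le\|x_k-t_kg_k-y\|^2\le\|x_k-y\|^2-2t_k\big(f_k(x_k)-f_k(y)\big)+\frac{C^2}{k^2}.
\end{equation}
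For $y\in D$ we have $f_k(x_k)-f_k(y)\ge f(x_k)-f^*-\bar e_k(y)$. Summing over $j\le k<l$, where $j\ge1$, we obtain
\begin{equation}\label{key}
\|x_l-y\|^2+2\sum_{k=j}^{l-1}t_k\big(f(x_k)-f^*\big)\le\|x_j-y\|^2+\sum_{k=j}^{\infty}\Big(\frac{2C\bar e_k(y)}{k}+\frac{C^2}{k^2}\Big).
\end{equation}
All terms are nonnegative, and the last sum is the tail of a convergent series.

Take $j=1$ in \eqref{key}. Then $\{x_k\}$ is bounded and $\sum_kt_k(f(x_k)-f^*)<\infty$. Finitely many of the neighborhoods in A\ref{A2} cover the compact closure of $\{x_k\}$, so $\{q_k\}$ is bounded, and $\sum_kt_k=\infty$ by \eqref{step}. Hence $\liminf_kf(x_k)=f^*$. By boundedness and the continuity of $f$, some subsequence $\{x_{k_i}\}$ converges to a point $\tilde x\in X^*$.

Take $j=k_i$ in \eqref{key}, and let $l\to\infty$ and then $i\to\infty$. This gives $\limsup_l\|x_l-y\|\le\|\tilde x-y\|$ for every $y\in D$. Therefore
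$$\limsup_{l\to\infty}\|x_l-\tilde x\|\le2\inf_{y\in D}\|\tilde x-y\|=0.\qedhere$$
\end{proof}

{\bf Remark.} The set $D$ serves only to handle null sets, a standard device (see, e.g., \cite{cp}). On any path where the series converges for all solutions, one simply takes $y=\tilde x$ in the last step. Assumption A\ref{A2} serves only to bound $q_k$, and the ULLN invoked in \cite{ansps} could be used in its place. Indeed, $\|g_k\|\le f_k(x_k+g_k/\|g_k\|)-f_k(x_k)$ for $g_k\ne0$, so it suffices that the $f_k$ are uniformly bounded on compact subsets of $\mathbb{R}^n$.

\medskip
The finite sum result \cite[Theorem 3.4]{ansps} follows at once.

\begin{corollary}\label{finite}
Let $f$ be the average of $N_{max}$ functions $\tilde f(\cdot,\xi_i)$, and let Assumption A\ref{A1} hold. Then the iterates of AN-SPS converge to a solution on every sample path.
\end{corollary}

\begin{proof}
A solution exists by A\ref{A1}. Convex functions on $\mathbb{R}^n$ are locally Lipschitz, and there are finitely many of them, so A\ref{A2} holds. By Proposition \ref{size}, $f_k=f$ for all large $k$. The proof of Theorem \ref{main} therefore applies to every path.
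\end{proof}

Theorem \ref{main} places no restriction on how the samples are selected. We finish by showing that, for unbounded samples, \eqref{sum} can be exchanged for a natural restriction of this kind.

\begin{assumption}\label{A4}
For each $N$ there are i.i.d.\ copies $\xi_1^N,\dots,\xi_N^N$ of $\xi$ which form the sample at every iteration with $N_k=N$.
\end{assumption}

Samples of different sizes may depend on each other in any way, and the sizes may be chosen adaptively. Cumulative sampling corresponds to $\xi_i^N=\xi_i$. Drawing a fresh sample at each increase is covered as well: Step S5 selects each size at most once, so the draws may be regarded as made in advance, one for each size.

\begin{theorem}\label{nosum}
In the unbounded sample case, let Assumptions A\ref{A2} and A\ref{A4} hold. Then the iterates of AN-SPS converge a.s.\ to a solution of \eqref{prob}.
\end{theorem}

The proof is in the Appendix. One might also ask whether \eqref{sum} is enough when imposed at a single solution. Under A\ref{A4} it is, by Theorem \ref{nosum}. For arbitrary data-dependent samples it is not, as the example in the Appendix shows.

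\section{Conclusions}\label{sec4}

The a.s.\ convergence of AN-SPS follows from inequality \eqref{key}, used once from the first iterate and once along a subsequence. The line search and the spectral coefficient matter only through the bounds \eqref{step}. The adaptive rule has a separate role. It forces linear growth of the sample size, which under standard sampling makes a hypothesis on the SAA errors superfluous. It would be of interest to weaken A\ref{A2} in Theorem \ref{nosum} to a moment condition on random Lipschitz constants.

\section{Appendix}\label{sec5}

Nothing in this section is needed for Theorem \ref{main}. We use Hoeffding's inequality \cite{hoeffding}: the mean of $N$ i.i.d.\ random variables with values in $[-B,B]$ differs from its expectation by more than $s$ with probability at most $2\exp(-Ns^2/(2B^2))$. Combining it with a finite net is a standard technique for SAA functions \cite{shapiro}. It was noted in \cite{sps} that a polynomial decay of the errors suffices for summability.

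\medskip
\noindent{\bf Proof of Theorem \ref{nosum}.}
Fix $x^*\in X^*$. In the analysis, replace $\tilde f(x,\xi)$ by $\tilde f(x,\xi)-\tilde f(x^*,\xi)$. This shifts $f$ and each $f_k$ by a constant. It preserves $X^*$, A\ref{A2}, the inclusion $g_k\in\partial f_k(x_k)$ and \eqref{step}, so the proof of Theorem \ref{main} applies to the shifted functions and the same iterates. We may thus assume $\tilde f(x^*,\xi)=0$, so that $f_k(x^*)=f^*=0$, and it remains to verify \eqref{sum}.

For $R\in\mathbb{N}$, let $\Omega_R=\{x\in\Omega:\|x-x^*\|\le R\}$ and
$$\Delta_N(R)=\max_{x\in\Omega_R}\Big|\frac1N\sum_{i=1}^N\tilde f(x,\xi_i^N)-f(x)\Big|.$$
By A\ref{A2} and compactness, the subgradients of all $\tilde f(\cdot,\xi)$ on $\Omega_R$ are bounded by some $L=L(R)>0$. Hence these functions and $f$ are $L$-Lipschitz on $\Omega_R$, and $|\tilde f|\le LR$ there. Comparing volumes shows that $\Omega_R$ contains an $N^{-1/3}$-net with at most $(1+2RN^{1/3})^n$ points. Hoeffding's inequality with $s=LN^{-1/3}$ at these points gives
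$$P\big(\Delta_N(R)>3LN^{-1/3}\big)\le2(1+2RN^{1/3})^n\exp\Big(-\frac{N^{1/3}}{2R^2}\Big).$$
The right-hand side is summable in $N$. By the Borel--Cantelli lemma and Proposition \ref{size}, almost surely $\Delta_{N_k}(R)=O(k^{-1/3})$ for every $R$, and so
\begin{equation}\label{delta}
\sum_{k=1}^\infty\frac{\Delta_{N_k}(R)}{k}<\infty\qquad\text{for all }R\in\mathbb{N}.
\end{equation}
Fix a path on which this holds.

Let $b_k=1+\|x_k-x^*\|^2$ and $u_k=x^*+(x_k-x^*)/b_k\in\Omega_1$. Since $f_k$ is convex, $f_k(x^*)=0$ and $f(u_k)\ge0$, we have
$$f_k(x_k)\ge b_kf_k(u_k)\ge-b_k\Delta_{N_k}(1).$$
Inequality \eqref{basic} with $y=x^*$ now yields
$$b_{k+1}\le b_k\Big(1+\frac{2C\Delta_{N_k}(1)}{k}+\frac{C^2}{k^2}\Big).$$
By \eqref{delta}, the product of these factors is finite, so the iterates are bounded. Given $y\in X^*$, choose $R$ such that $\Omega_R$ contains $y$ and all the iterates. Then $\bar e_k(y)\le2\Delta_{N_k}(R)$, and \eqref{delta} implies \eqref{sum}. \qed

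\medskip
\noindent{\bf An example.}
We show that, for arbitrarily selected samples, summability at one solution does not imply convergence. Let $\Omega$ be the closed unit disc in $\mathbb{R}^2$, let $\xi$ be uniform on $\Omega$, and let $\tilde f(x,\xi)=\xi^Tx$. Then $f=0$, $X^*=\Omega$, and A\ref{A1}--A\ref{A3} hold. Take $C_2=2$, $\zeta_k=1/8$ and $\|x_0\|=1$. Let $J$ be the rotation by $\pi/2$, and put $\beta_k=1/(3\log(k+3))$. If $\|x_k\|=1$, the set
$$U_k=\{a\in\mathbb{R}^2:\ -2^{-k}\beta_k<a^Tx_k<0,\ \ \beta_k<a^TJx_k<2\beta_k\}$$
is a nonempty open convex subset of $\Omega$. Almost surely, an i.i.d.\ sequence $\{\xi_i\}$ visits every nonempty open subset of $\Omega$ infinitely often. So we can let $\mathcal{N}_k$ consist of $k+1$ indices with $\xi_i\in U_k$. Then $g_k\in U_k$ and $q_k=1$. This choice complies with Step S5, because $\theta_k\le\alpha_k/8<1/(k+1)$.

The point
$$x_k-t_kg_k=(1-t_kg_k^Tx_k)\,x_k-t_k(g_k^TJx_k)\,Jx_k$$
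has its first coefficient in $(1,2)$, so it lies outside $\Omega$. Hence $x_{k+1}$ is again a unit vector, obtained by turning $x_k$ clockwise through an angle of exact order $1/(k\log k)$. These angles tend to zero and have an infinite sum, so $\{x_k\}$ does not converge. Yet $\bar e_k(0)\le2^{-k}$, and $f_k\to f$ uniformly on compact sets.

\begin{thebibliography}{99}

\bibitem{ais} Ya.\,I. Alber, A.\,N. Iusem, M.\,V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, \emph{Math. Program.} 81 (1998), 23--35.

\bibitem{bbr} S. Bonettini, A. Benfenati, V. Ruggiero, Scaling techniques for $\epsilon$-subgradient methods, \emph{SIAM J. Optim.} 26 (2016), 1741--1772; arXiv:1407.6133.

\bibitem{cp} P.\,L. Combettes, J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, \emph{SIAM J. Optim.} 25 (2015), 1221--1248.

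\bibitem{correa} R. Correa, C. Lemar\'echal, Convergence of some algorithms for convex minimization, \emph{Math. Program.} 62 (1993), 261--275.

\bibitem{ermoliev} Yu.\,M. Ermoliev, On the method of generalized stochastic gradients and quasi-Fej\'er sequences, \emph{Cybernetics} 5 (1969), 208--220.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{spg} N. Kreji\'c, N. Krklec Jerinki\'c, Spectral projected gradient method for stochastic optimization, \emph{J. Global Optim.} 73 (2019), 59--81.

\bibitem{sps} N. Kreji\'c, N. Krklec Jerinki\'c, T. Ostoji\'c, Spectral projected subgradient method for nonsmooth convex optimization problems, arXiv:2203.12681.

\bibitem{ansps} N. Krklec Jerinki\'c, T. Ostoji\'c, AN-SPS: Adaptive sample size nonmonotone line search spectral projected subgradient method for convex constrained optimization problems, arXiv:2208.10616.

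\bibitem{shapiro} A. Shapiro, D. Dentcheva, A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, SIAM, Philadelphia, 2009.

\end{thebibliography}

\end{document}
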